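\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\uGap}{\underline{\mathrm{Gap}}}

\title{Breaking the $\sqrt{\eps}$ Barrier in Distributionally Robust\\ Optimization with Contaminated Data}
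\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Wasserstein-1 Distributionally Robust Optimization (DRO) for generalized linear models with convex Lipschitz losses, when an adversary replaces an $\eps$-fraction of the training data. Under a second moment bound, Li, Diakonikolas and Diakonikolas solve this problem to error $O(\sqrt\eps)$. We show that a positive Wasserstein radius allows quadratically smaller error, even if the loss has no curvature. For the Euclidean transport cost and any fixed radius, a polynomial-time algorithm returns an $O(\eps)$-optimal solution for a radius within $O(\sqrt\eps)$ of the requested one. For all radii outside a set of small measure, the solution is $O(\eps)$-optimal for the requested radius itself. An exceptional set is unavoidable in general, but is not needed for logistic regression. The algorithm retains the $O(\sqrt\eps)$ guarantee at every radius, and its sample size depends only on the effective dimension. We also determine the optimal error for every transport norm: up to absolute constants, it is given by the modulus of smoothness of the norm.
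\end{abstract}

\section{Introduction}

Distributionally Robust Optimization (DRO) protects a model against a shift between training and testing. It does so by minimizing the largest expected loss over a ball of distributions around a reference distribution $\sP_0$. The learner knows $\sP_0$ only through samples, and some of these may be outliers. Li, Diakonikolas and Diakonikolas~\cite{LDD25} proposed to treat the two difficulties separately: the ball stays centered at the clean distribution, while the samples are corrupted according to the following model from robust statistics~\cite{DK23}.

\begin{definition}[Strong Contamination Model]\label{def:corruption}
Let $0<\eps<1/2$. An \emph{$\eps$-corrupted} sample of size $N$ is obtained from $N$ independent draws from $\sP_0$ by an adversary who sees all the draws and changes at most $\eps N$ of them arbitrarily.
\end{definition}

Fix a norm $\|\cdot\|$ on $\R^d$. Let $W_1$ be the Wasserstein-1 distance between distributions of labeled examples $(x,y)$, where moving a covariate from $x$ to $x'$ costs $\|x-x'\|$ and labels cannot be changed. Given a radius $\rho>0$ and an $\eps$-corrupted sample, the task is
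\begin{equation}\label{eq:dro}
\min_{w\in\R^d}F_\rho(w),\qquad F_\rho(w):=\sup_{\sQ:\,W_1(\sP_0,\sQ)\le\rho}\E_{(x,y)\sim\sQ}[\ell_y(w\cdot x)].
\end{equation}
Suppose that the losses $\ell_y$ are convex and $\zeta$-Lipschitz and that $\E[xx^\top]\preceq\sigma^2I$. The main theorem of~\cite{LDD25} solves \eqref{eq:dro} to error $O(\zeta\sigma\sqrt\eps\,\|w^*_\rho\|_2)$, where $w_\rho^*$ is a minimizer. That paper also proves a matching lower bound. The lower bound, however, concerns a linear loss on an interval with no distributional shift, and $\rho$ appears in neither bound. This leaves a question open:
\begin{center}
\emph{Does robustness to distributional shifts reduce the error caused by outliers, and by how much?}
\end{center}
We show that it does, and we determine the optimal rate. We first state the result for the Euclidean cost.

\begin{theorem}[Main Theorem, Informal; see Theorem~\ref{thm:main}]\label{thm:informal}
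Let $\|\cdot\|=\|\cdot\|_2$. Fix a smallest radius of interest $\rho_0>0$, let $D=\|w^*_{\rho_0}\|_2$, and suppose $\E\|x\|_2^2\le k\sigma^2$, where $1\le k\le d$. Given $\rho\ge\rho_0$ and an $\eps$-corrupted sample of size $O(k/\eps)$, a polynomial-time algorithm returns $\hat w$ with the following guarantees, each holding with high probability.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The error of $\hat w$ in \eqref{eq:dro} is $O(\zeta\sigma\sqrt\eps\,\|w^*_\rho\|_2)$.
\item For every $\rho\ge\rho_0+O(\sigma\sqrt\eps)$, the error is $O(\zeta D\sigma^2\eps/\rho_0)$ for some radius within $O(\sigma\sqrt\eps)$ of $\rho$. This part uses $O(\log(1/\eps)/\eps)$ additional samples.
\item For every $\rho$ outside a set of measure $\rho_0/100$, the error is $O(\zeta D\sigma^2\eps/\rho_0)$ for the radius $\rho$ itself. The exceptional set does not depend on $\eps$, the sample, or the adversary.
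\end{enumerate}
\end{theorem}

Part (a) is the error bound of~\cite{LDD25}, obtained with fewer samples and without the almost sure bound on $\|x\|_2$ required for their population guarantee. Parts (b) and (c) are the main contribution. They are stronger than the bound $\zeta D\sigma\sqrt\eps$ by a factor of order $\rho_0/(\sigma\sqrt\eps)$. With the other parameters fixed, they reach error $\alpha$ from $\tilde O(k/\alpha)$ samples while tolerating a fraction $\Omega(\alpha)$ of outliers. The earlier guarantee needs $\tilde O(d/\alpha^2)$ samples and a fraction $O(\alpha^2)$ of outliers.

For a general transport norm, the factor $\sigma^2\eps/\rho_0$ is replaced by a modulus of smoothness $\omega_{\rho_0}(\sigma\sqrt\eps)$, and Theorem~\ref{thm:lower} shows that this is optimal for every norm. For the $\ell_r$ costs considered in~\cite{LDD25}, the dependence on $\eps$ is
\[
\eps^{r/2}\quad(1\le r\le2),\qquad\quad \eps\quad(2\le r<\infty),\qquad\quad\sqrt\eps\quad(r=\infty).
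\]
The qualifications on the radius in (b) and (c) cannot both be dropped. For any one prescribed radius, Theorem~\ref{thm:lower} gives instances on which error of order $\sqrt\eps$ is necessary. For logistic regression with the Euclidean cost this does not happen, and the error is $O(\eps)$ at every radius (Theorem~\ref{thm:logistic}).

\subsection{Technical Overview}

We use the following assumption. It covers the hinge, logistic, Huber and absolute losses.

\begin{assumption}\label{assump:loss}
Every $\ell_y:\R\to\R$ is convex and $\zeta$-Lipschitz, and no constant smaller than $\zeta>0$ works for $\sP_0$-almost all $y$. Moreover, $\E|\ell_y(0)|<\infty$.
\end{assumption}

As in~\cite{LDD25}, the exact Lipschitz modulus is needed for the identity $F_\rho(w)=L(w)+\rho\zeta\|w\|_*$. Here $L$ is the expected loss under $\sP_0$ and $\|\cdot\|_*$ is the dual norm.

\subsubsection{Curvature without a Curved Loss}
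Contamination perturbs the slopes of $L$ by about $\zeta\sigma\sqrt\eps$. If the objective grows quadratically, the resulting error is the square of this quantity. But $L$ may be piecewise linear, and a norm is linear along rays, so $F_\rho$ need not grow quadratically.

We split the displacement from a minimizer into a change of direction and a change of length. The first is controlled by the smoothness of the transport norm. The second can be handled in two ways. A solution of the wrong length has the right length for a nearby radius, which leads to part (b). Alternatively, the change of length is controlled by a second difference of the optimal value as a function of $\rho$. This function is concave and Lipschitz, so its second differences can be large only on a small set. This leads to part (c).

\subsubsection{Exploiting the Curvature with Contaminated Data}
The algorithm reweights the covariates once, so that their second moment is bounded, and then solves one convex program. To obtain a fast rate, we show that the reweighted loss estimates \emph{increments} of $L$ on a ball with error proportional to the radius of the ball. By convexity, only a few balls, chosen before the sample is drawn, have to be considered. We therefore need no uniform convergence of subgradients, and the sample size is free of the ambient dimension even for nonsmooth losses.

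\section{Preliminaries}

Throughout, $d\ge2$, and $c,C$ and the asymptotic notation stand for positive absolute constants, independent of the norm. We write $z_i=(x_i,y_i)$ for the clean samples and $\tilde z_i=(\tilde x_i,\tilde y_i)$ for the corrupted ones, and $\sP_Nf=\frac1N\sum_if(z_i)$. Set
\[
K:=\max\{\|e\|:\|e\|_2=1\},\qquad\text{so that}\qquad \|e\|\le K\|e\|_2\quad\text{and}\quad\|w\|_2\le K\|w\|_* .
\]

\begin{assumption}[Distributional Assumptions]\label{assump:dist}
Under $\sP_0$, $\E[xx^\top]\preceq\sigma^2I$ and $\E\|x\|_2^2\le k\sigma^2$ for some $k\ge1$.
\end{assumption}

The choice $k=d$ is always valid. In~\cite{LDD25}, $x$ is a centered vector of covariance at most $\sigma^2I$, with $\sigma\ge1$, together with a coordinate equal to $1$. This is a special case.

\subsection{Smoothness of the transport norm}

\begin{definition}[Modulus of Smoothness]
For $\rho,\delta>0$, let
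\[
\omega_\rho(\delta):=\max\big\{\|a+e\|+\|a-e\|-2\rho:\ \|a\|=\rho,\ \|e\|_2\le\delta\big\}.
\]
\end{definition}

Up to scaling, this is the classical modulus of smoothness, except that the perturbation $e$ is measured in the Euclidean norm. The following properties are proved in Appendix~\ref{app:modulus}.

\begin{lemma}\label{lem:modulus}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\omega_\rho(\delta)$ is nondecreasing in $\delta$ and nonincreasing in $\rho$, and $\omega_{\lambda\rho}(\lambda\delta)=\lambda\omega_\rho(\delta)$ for $\lambda>0$.
\item $\frac13\min\{K\delta,(K\delta)^2/\rho\}\le\omega_\rho(\delta)\le2K\delta$.
\item $\omega_\rho(4\delta/3)\le16\,\omega_\rho(\delta)$. Hence changing $\rho$ or $\delta$ by a constant factor changes $\omega_\rho(\delta)$ by at most a constant factor.
\item For the $\ell_r$ norm with $2\le r\le\infty$, we have $K=1$ and $\omega_\rho(\delta)=\Theta(\min\{\delta,r\delta^2/\rho\})$. For $1\le r\le2$, we have $K=d^{1/r-1/2}$ and $\omega_\rho(\delta)=\Theta(\min\{K\delta,(K\delta)^r/\rho^{r-1}\})$.
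\end{enumerate}
\end{lemma}

\subsection{Concentration}

For the upper bounds we assume $N\ge3600k/\eps$ and write $\pi:=\exp(-\eps N/3600)$.

\begin{fact}\label{fact:conc}
For each $z=(x,y)$, let $g_z:\R\to[-b,b]$ be $\Lambda$-Lipschitz with $g_z(0)=0$, and put $f_v(z)=g_z(v\cdot x)$. Suppose $\E f_v^2\le s^2$ whenever $\|v\|_2\le1$. Then, with probability at least $1-\pi$,
\[
\sup_{\|v\|_2\le1}|\sP_Nf_v-\E f_v|\le\frac{(8\Lambda\sigma+\sqrt2\,s)\sqrt\eps}{60}+\frac{b\eps}{1200}.
\]
\end{fact}
\begin{proof}
Let $Z$ be the supremum. Symmetrization and contraction~\cite{LT91} give $\E Z\le4\Lambda\sigma\sqrt{k/N}$. Bousquet's inequality~\cite{Bou02} states that, with probability at least $1-e^{-\lambda}$,
\[
Z\le\E Z+\sqrt{2\lambda(s^2+4b\,\E Z)/N}+2b\lambda/(3N).
\]
The right side is at most $2\E Z+s\sqrt{2\lambda/N}+3b\lambda/N$. Take $\lambda=\eps N/3600$.
\end{proof}

\section{Data-contaminated DRO: Known Guarantees and Problem Structure}\label{sec:structure}

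We first review the closest results. We then develop the two ingredients of the analysis: growth inequalities for the DRO objective, and a local error bound for the reweighted loss.

\subsection{Related Guarantees}

The algorithm of~\cite{LDD25} is a primal-dual method that calls a robust mean estimator in each iteration. Its population guarantee assumes $\|x\|_2=O(\sigma\sqrt d)$ almost surely, and its sample size depends on a bound $W$ on the norm of the comparator.

Nietert, Goldfeld and Shafiee~\cite{NGS24} filter the sample once to estimate $\sP_0$ in max-sliced Wasserstein distance, and then solve a DRO problem whose radius covers the estimation error; see also~\cite{PP24}. Our algorithm follows this design, and part (a) of Theorem~\ref{thm:informal} is a refinement of what it was known to give. A bound on the sliced distance controls objective values uniformly to accuracy $\sqrt\eps$. For parts (b) and (c) we need the sharper control of increments in Lemma~\ref{lem:local}.

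Gao, Lowy, Zhou and Wright~\cite{GLZW25} prove that order $\sqrt\eps$ is minimax optimal for general stochastic convex optimization with bounded gradient covariance. Error $O(\eps)$ is known for strongly convex objectives~\cite{DKKLSS19}, a property that $F_\rho$ does not have in general. Table~\ref{tab:comparison} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{Guarantees for Lipschitz generalized linear models in the Euclidean setting, up to constants and at constant confidence. The first two rows concern the ordinary excess risk.}\label{tab:comparison}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Error} & \textbf{Sample size} & \textbf{Reference}\\
\midrule
$\zeta\sigma\sqrt\eps\,\|w^*\|_2$ & $\tilde O(d/\eps)$ & \cite{NGS24}\\
$\zeta\sigma\sqrt\eps\,W$ & $\tilde O(d/\eps)$ & \cite{GLZW25}\\
$\zeta\sigma\sqrt\eps\,\|w^*_\rho\|_2$ & $W^2d\log(d)/\eps$ & \cite{LDD25}\\
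\midrule
$\zeta\sigma\sqrt\eps\,\|w^*_\rho\|_2$ at every radius & $k/\eps$ & Theorem~\ref{thm:main}(a)\\
$\zeta D\sigma^2\eps/\rho_0$ at a nearby radius & $(k+\log(1/\eps))/\eps$ & Theorem~\ref{thm:main}(b)\\
$\zeta D\sigma^2\eps/\rho_0$ at most radii & $k/\eps$ & Theorem~\ref{thm:main}(c)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Reformulation and the Solution Path}

Assumptions~\ref{assump:loss} and~\ref{assump:dist} are in force from now on. Define
\[
L(w):=\E_{\sP_0}[\ell_y(w\cdot x)],\qquad V(\rho):=\inf_wF_\rho(w),\qquad\Gap_\rho(w):=F_\rho(w)-V(\rho).
\]
Fix $\rho_0>0$ for which $F_{\rho_0}$ has a minimizer $w^*_{\rho_0}$, and put $D:=\|w^*_{\rho_0}\|_*$. For $\rho>\rho_0$, let $w_\rho^*$ be any minimizer of $F_\rho$. Dividing the loss by $\zeta$, \emph{we take $\zeta=1$ in the rest of this section and in all proofs.} The next two facts are standard; Appendix~\ref{app:aux} gives their proofs.

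\begin{fact}[see \cite{SKM19}]\label{fact:reform}
$F_\rho(w)=L(w)+\rho\|w\|_*$.
\end{fact}

\begin{fact}\label{fact:path}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $\rho\ge\rho_0$ a minimizer exists, and $\|w^*_\rho\|_*$ is nonincreasing in $\rho$. If $\rho>K\sigma$, then $w^*_\rho=0$.
\item On $[\rho_0,\infty)$, the function $V$ is concave, nondecreasing and $D$-Lipschitz, and $\|w_\rho^*\|_*$ is a supergradient of $V$ at $\rho$.
\item If $\rho_0\le\rho_1\le\rho_2$ and $\|w^*_{\rho_2}\|_*\le t\le\|w^*_{\rho_1}\|_*$, then for some $s\in[\rho_1,\rho_2]$ the function $F_s$ has a minimizer of dual norm exactly $t$.
\end{enumerate}
\end{fact}

\subsection{Growth of the DRO Objective}

The first lemma says that a nearly optimal point of nearly the right length is close to the minimizer. It uses no property of $L$ other than convexity.

\begin{lemma}[Change of direction]\label{lem:direction}
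Let $s>0$, let $w'$ minimize $F_s$, and put $t=\|w'\|_*$. For all $w\in\R^d$ and $\delta>0$,
\[
\delta\|w-w'\|_2\le\Gap_s(w)+K\delta\,\big|\|w\|_*-t\big|+t\,\omega_s(\delta).
\]
\end{lemma}
\begin{proof}
If $w'=0$, the claim follows from $\|w\|_2\le K\|w\|_*$. Otherwise, optimality of $w'$ gives a vector $u$ with $\|u\|=1$, $u\cdot w'=t$ and $-su\in\partial L(w')$. Hence
\[
\Gap_s(w)\ge-su\cdot(w-w')+s\|w\|_*-st=s(\|w\|_*-u\cdot w).
\]
Choose $e$ with $\|e\|_2=\delta$ and $e\cdot(w-w')=\delta\|w-w'\|_2$. Then
\begin{align*}
e\cdot w&=(su+e)\cdot w-su\cdot w\le(\|su+e\|-s)\|w\|_*+\Gap_s(w),\\
-e\cdot w'&=(su-e)\cdot w'-st\le(\|su-e\|-s)\,t.
\end{align*}
Since $\big|\|su+e\|-s\big|\le K\delta$, replacing $\|w\|_*$ by $t$ in the first line costs at most $K\delta\,\big|\|w\|_*-t\big|$. After this replacement, add the two lines. The coefficient of $t$ is $\|su+e\|+\|su-e\|-2s\le\omega_s(\delta)$.
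\end{proof}

\begin{lemma}[Change of length]\label{lem:length}
Let $A>0$ and $\rho\ge\rho_0+A$, and put $\Gamma_A(\rho):=2V(\rho)-V(\rho-A)-V(\rho+A)\ge0$. For all $w\in\R^d$,
\[
A\,\big|\|w\|_*-\|w^*_\rho\|_*\big|\le\Gap_\rho(w)+\Gamma_A(\rho).
\]
\end{lemma}
\begin{proof}
For either choice of signs, add the inequalities
\begin{align*}
V(\rho\mp A)&\le F_{\rho\mp A}(w)=V(\rho)+\Gap_\rho(w)\mp A\|w\|_*,\\
V(\rho\pm A)&\le F_{\rho\pm A}(w^*_\rho)=V(\rho)\pm A\|w^*_\rho\|_*.\qedhere
\end{align*}
\end{proof}

\subsection{Local Accuracy of the Reweighted Loss}

Define
\[
\cQ:=\Big\{q\in[0,1]^N:\sum_iq_i\ge(1-2\eps)N\Big\},\qquad\Sigma(q):=\frac1N\sum_iq_i\tilde x_i\tilde x_i^\top,\qquad\Delta:=7\sigma\sqrt\eps .
\]
The next lemma is a form of the stability property used in robust mean estimation~\cite{DKP20,ORT26}. We claim no novelty for it. Appendix~\ref{app:weights} gives a short proof of the version we need, using the rounding idea of~\cite{DL22}.

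\begin{lemma}\label{lem:weights}
With probability at least $1-\pi$, whatever the adversary does, some $q\in\cQ$ satisfies $\Sigma(q)\preceq6\sigma^2I$.
\end{lemma}

Any weights of this kind estimate the increments of $L$ well. The proof uses truncation, as in the analysis of trimmed means~\cite{LM21}.

\begin{lemma}\label{lem:local}
Fix $w'\in\R^d$ and $R>0$. With probability at least $1-\pi$, the following holds whatever the adversary does. For every $q\in\cQ$ with $\Sigma(q)\preceq7\sigma^2I$, the function $\hat L(w)=\frac1N\sum_iq_i\ell_{\tilde y_i}(w\cdot\tilde x_i)$ satisfies
\begin{equation}\label{eq:local}
\big|(\hat L(w)-\hat L(w'))-(L(w)-L(w'))\big|\le\Delta R\qquad\text{whenever }\|w-w'\|_2\le R.
\end{equation}
\end{lemma}
\begin{proof}
For $\|v\|_2\le1$, let $h_v(z)=\big(\ell_y(w'\cdot x+Rv\cdot x)-\ell_y(w'\cdot x)\big)/R$, so that $|h_v(z)|\le|v\cdot x|$. We must show that $|\frac1N\sum_iq_ih_v(\tilde z_i)-\E h_v|\le\Delta$ for all such $v$.

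Let $f_v$ be $h_v$ clipped to $[-b,b]$, where $b=\sigma/\sqrt\eps$. Fact~\ref{fact:conc} applies with $\Lambda=1$ and $s=\sigma$. With probability at least $1-\pi$, it gives $|\sP_Nf_v-\E f_v|\le\sigma\sqrt\eps$ for all $v$. This event depends only on the clean sample, and the rest of the argument is deterministic.

At most $\eps N$ points are replaced and $\sum_i(1-q_i)\le2\eps N$. Therefore
\[
\Big|\frac1N\sum_iq_if_v(\tilde z_i)-\sP_Nf_v\Big|\le2\eps b+2\eps b=4\sigma\sqrt\eps .
\]
Finally, $|h_v-f_v|=(|h_v|-b)_+\le(v\cdot x)^2/(4b)$. The two second moment bounds give
\[
\E|h_v-f_v|\le\tfrac14\sigma\sqrt\eps,\qquad\frac1N\sum_iq_i|h_v(\tilde z_i)-f_v(\tilde z_i)|\le\tfrac74\sigma\sqrt\eps .
\]
The four errors sum to $7\sigma\sqrt\eps=\Delta$.
\end{proof}

\section{Algorithm and Analysis}

Algorithm~\ref{alg:main} consists of two convex programs. The first is a semidefinite program, which is feasible with slack on the event of Lemma~\ref{lem:weights}. It does not involve the labels, the loss or the radius. Given values and subgradients of $\ell_y$ and $\|\cdot\|_*$, the ellipsoid method solves both programs in time polynomial in the input size and in $\log(W\Lambda/\xi)$, where $\Lambda$ is the Lipschitz constant of $\hat F$. The norm bound $W$ and the accuracy $\xi$ thus affect the running time only through their logarithms, and do not affect the sample size.

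\begin{algorithm}[ht]
\caption{Reweighted DRO}\label{alg:main}
\KwIn{corrupted samples $\{(\tilde x_i,\tilde y_i)\}_{i=1}^N$; parameters $\eps,\sigma,\zeta,\rho$; norm bound $W$; accuracy $\xi>0$}
Find $q\in\cQ$ with $\Sigma(q)\preceq7\sigma^2I$ (return $0$ if none is found)\;
Set $\hat L(w)=\frac1N\sum_iq_i\ell_{\tilde y_i}(w\cdot\tilde x_i)$ and $\hat F(w)=\hat L(w)+\rho\zeta\|w\|_*+4\zeta\Delta\|w\|_2$\;
\Return $\hat w$ with $\hat F(\hat w)\le\min_{\|w\|_2\le W}\hat F(w)+\xi$\;
\end{algorithm}

All three parts of the main theorem follow from one deterministic statement, given here with $\zeta=1$.

\begin{proposition}\label{prop:localize}
Let $\psi:\R^d\to\R$ be convex, let $w'$ minimize $H=L+\psi$, and put $\hat H=\hat L+\psi+4\Delta\|\cdot\|_2$. Let $R>0$. Suppose that \eqref{eq:local} holds for $(w',R)$, that $\hat H(\hat w)\le\hat H(w')+\Delta R$, and that at least one of the following is true:
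\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item $R>4\|w'\|_2$;
\item $H(w)-H(w')>6\Delta R$ whenever $\|w-w'\|_2=R$.
\end{enumerate}
Then $H(\hat w)-H(w')\le6\Delta R$.
\end{proposition}
\begin{proof}
Let $G=H+4\Delta\|\cdot\|_2$, and consider $w$ on the sphere $\|w-w'\|_2=R$. In case (1), $G(w)-G(w')\ge4\Delta(R-2\|w'\|_2)>2\Delta R$. In case (2), $G(w)-G(w')>6\Delta R-4\Delta R=2\Delta R$. Since $\hat H-G=\hat L-L$, inequality \eqref{eq:local} gives $\hat H(w)>\hat H(w')+\Delta R$ in both cases.

The convex set $\{w:\hat H(w)\le\hat H(w')+\Delta R\}$ therefore misses the sphere. It contains $w'$ and $\hat w$, so $\|\hat w-w'\|_2<R$. Applying \eqref{eq:local} at $\hat w$ gives $G(\hat w)-G(w')\le2\Delta R$. Hence $H(\hat w)-H(w')\le2\Delta R+4\Delta R$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{assump:loss} and~\ref{assump:dist} hold, and let $\rho_0$ and $D=\|w^*_{\rho_0}\|_*$ be as above. For every $\theta\in(0,1]$ there is a set $Z_\theta\subset[\rho_0,\infty)$ of Lebesgue measure at most $\theta\rho_0$ with the following property. Let $\eps\in(0,1/2)$, $\tau\in(0,1)$ and $N\ge C(k+\log(1/\tau))/\eps$, and put
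\[
A:=98K\sigma\sqrt\eps,\qquad\cE:=\zeta D\,\omega_{\rho_0}(\sigma\sqrt\eps).
\]
Run Algorithm~\ref{alg:main} on an $\eps$-corrupted sample of size $N$, with $\rho\ge\rho_0$ and $W\ge KD$. Each of the following holds with probability at least $1-\tau$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $\Gap_\rho(\hat w)\le168\,\zeta\sigma\sqrt\eps\,\|w^*_\rho\|_2+6\xi$.
\item If $\rho\ge\rho_0+A$ and $N\ge C(k+\log(1/(\eps\tau)))/\eps$, then
\[
\min_{|\rho'-\rho|\le A}\Gap_{\rho'}(\hat w)\le C\cE+6\xi .
\]
\item If $\rho\notin Z_\theta$, then $\Gap_\rho(\hat w)\le C\cE/\theta+6\xi$.
\end{enumerate}
\end{theorem}

The radius $\rho'$ in (b) depends on the sample and on $\sP_0$, and the algorithm does not compute it.

\begin{proof}
Put $\delta=14\Delta$ and $\bar\omega=\omega_{\rho_0}(\delta)$, so that $A=K\delta$. Lemma~\ref{lem:modulus} gives
\begin{equation}\label{eq:omegabar}
D\bar\omega=O(\cE),\qquad\min\{A,A^2/\rho_0\}\le3\bar\omega,\qquad\omega_s(\delta)\le\bar\omega\ \text{ for }s\ge\rho_0 .
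\end{equation}
We work on the event of Lemma~\ref{lem:weights}, and invoke Lemma~\ref{lem:local} only for pairs $(w',R)$ that do not depend on the sample. Parts (a) and (c) each use one pair, so each fails with probability at most $2\pi\le\tau$. Every center $w'$ below has $\|w'\|_*\le D$. Thus $\|w'\|_2\le W$, and $\hat F(\hat w)\le\hat F(w')+\xi$.

\medskip\noindent\emph{Part (a).}
Apply case (1) of Proposition~\ref{prop:localize} with $\psi=\rho\|\cdot\|_*$, $w'=w^*_\rho$ and $R=4\|w_\rho^*\|_2+\xi/\Delta$. This gives
\begin{equation}\label{eq:first}
\Gap_\rho(\hat w)\le24\Delta\|w^*_\rho\|_2+6\xi\le2AD+6\xi .
\end{equation}

\medskip\noindent\emph{Part (b).}
If $\rho_0\le A$ or $D=0$, then \eqref{eq:omegabar} and \eqref{eq:first} prove the claim with $\rho'=\rho$. By Fact~\ref{fact:path}(i), we may therefore assume $A<\rho_0\le K\sigma$.

Let $m=\lceil\rho_0/A\rceil$. Let $t_0\le\dots\le t_m$ be equally spaced, with $t_0=\|w^*_{\rho+A}\|_*$ and $t_m=\|w^*_{\rho-A}\|_*\le D$. Their spacing is at most $DA/\rho_0$. By Fact~\ref{fact:path}(iii), there are radii $s_j\in[\rho-A,\rho+A]$ and minimizers $w_j$ of $F_{s_j}$ with $\|w_j\|_*=t_j$. We choose $s_0=\rho+A$ and $s_m=\rho-A$. Define $R$ by $\Delta R=6D\bar\omega+\xi$, and require \eqref{eq:local} for all pairs $(w_j,R)$. The total failure probability is at most $(m+2)\pi\le4\pi/\sqrt\eps\le\tau$.

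Let $\hat t=\|\hat w\|_*$. Take $j=0$ if $\hat t<t_0$, and $j=m$ if $\hat t>t_m$. Otherwise take $j$ with $|\hat t-t_j|\le DA/\rho_0$. Define
\[
\psi(w)=s_j\|w\|_*+A\,\big|\|w\|_*-t_j\big| .
\]
Since $s_j\ge\rho_0>A$, this is a nondecreasing convex function of $\|w\|_*$, and so it is convex. With $H$ and $\hat H$ as in Proposition~\ref{prop:localize},
\[
\hat H(\hat w)-\hat H(w_j)=\hat F(\hat w)-\hat F(w_j)+(s_j-\rho)(\hat t-t_j)+A|\hat t-t_j| .
\]
If $\hat t\notin[t_0,t_m]$, the last two terms cancel. Otherwise their sum is at most $2DA^2/\rho_0\le6D\bar\omega$. In both cases $\hat H(\hat w)\le\hat H(w_j)+\Delta R$.

Next, $H(w)-H(w_j)=\Gap_{s_j}(w)+A\big|\|w\|_*-t_j\big|$. This is nonnegative, so $w_j$ minimizes $H$. When $\|w-w_j\|_2=R$, Lemma~\ref{lem:direction} shows that it is at least $14\Delta R-D\bar\omega>6\Delta R$. Case (2) of Proposition~\ref{prop:localize} now gives
\[
\Gap_{s_j}(\hat w)\le H(\hat w)-H(w_j)\le36D\bar\omega+6\xi .
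\]

\medskip\noindent\emph{Part (c).}
Suppose first that $\rho\ge\rho_0+A$, and put $B=\Gamma_A(\rho)+D\bar\omega$. Lemmas~\ref{lem:direction} and~\ref{lem:length} together give
\[
14\Delta\|w-w^*_\rho\|_2\le2\,\Gap_\rho(w)+B\qquad\text{for all }w .
\]
Define $R$ by $\Delta R=B/2+\xi$. If $\|w-w_\rho^*\|_2=R$, then $\Gap_\rho(w)\ge7\Delta R-B/2>6\Delta R$. Case (2) of Proposition~\ref{prop:localize}, with $\psi=\rho\|\cdot\|_*$, gives
\begin{equation}\label{eq:second}
\Gap_\rho(\hat w)\le3\Gamma_A(\rho)+3D\bar\omega+6\xi .
\end{equation}

Let $\mu$ be the measure $-V''$ on $(\rho_0,\infty)$, plus an atom of mass $D$ at $\rho_0$. By Fact~\ref{fact:path}(ii), $\mu$ is nonnegative and has total mass at most $2D$. Write $I=(\rho-A,\rho+A)$. If $\rho\ge\rho_0+A$, concavity gives
\[
\Gamma_A(\rho)\le A\big(V'_+(\rho-A)-V'_-(\rho+A)\big)=A\mu(I).
\]
If $\rho<\rho_0+A$, then $\mu(I)\ge D$, and we use \eqref{eq:first} instead of \eqref{eq:second}. For every $\rho\ge\rho_0$ we obtain
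\begin{equation}\label{eq:measure}
\Gap_\rho(\hat w)\le3A\mu(I)+3D\bar\omega+6\xi .
\end{equation}
Now define
\[
Z_\theta=\Big\{s\ge\rho_0:\ \sup_{a>0}\frac{\mu((s-a,s+a))}{2a}>\frac{6D}{\theta\rho_0}\Big\}.
\]
The Hardy--Littlewood maximal inequality~\cite[Chapter 7]{Rud87} states that this supremum exceeds $\lambda>0$ on a set of measure at most $3\mu(\R)/\lambda$. Hence $Z_\theta$ has measure at most $\theta\rho_0$; it is empty if $D=0$. For $\rho\notin Z_\theta$,
\[
A\mu(I)\le\min\Big\{2AD,\frac{12A^2D}{\theta\rho_0}\Big\}\le\frac{36D\bar\omega}{\theta}
\]
by \eqref{eq:omegabar}. Substituting in \eqref{eq:measure} proves (c).
\end{proof}

An $\eps$-corrupted sample is also $\eta$-corrupted for every $\eta\ge\eps$. Together with Lemma~\ref{lem:modulus}(iv), this gives a fast rate in the sample size as well.

\begin{corollary}\label{cor:euclid}
Let the cost be Euclidean, and suppose $\eta:=\eps+C(k+\log(1/\tau))/N<1/2$. Run Algorithm~\ref{alg:main} with $\eta$ in place of $\eps$ and $W\ge D$. For each $\rho\in[\rho_0,\infty)\setminus Z_\theta$, with probability at least $1-\tau$,
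\[
\Gap_\rho(\hat w)\le O\Big(\frac{\zeta D\sigma^2}{\theta\rho_0}\Big(\eps+\frac{k+\log(1/\tau)}{N}\Big)\Big)+6\xi .
\]
\end{corollary}

We now show that these rates are optimal. Let $\mathcal P$ be the class of distributions that satisfy Assumptions~\ref{assump:loss} and~\ref{assump:dist} for the absolute loss $\ell_y(a)=\zeta|a-y|$, and for which every minimizer of $F_{\rho_0}$ has dual norm at most $4D$. In this definition $D>0$ is a free parameter. Put
\[
\uGap(w):=\min_{\rho_0\le\rho\le2\rho_0}\Gap_\rho(w),\qquad K':=\max\{\|u\|_2:\|u\|=1\}.
\]
A lower bound on $\uGap$ holds even if the radius is chosen in the estimator's favor after the fact.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix any transport norm, $\rho_0\le\sigma/(4K')$, a sample size $N$, and a possibly randomized estimator $\hat w$. Each of the following holds for some $\sP_0\in\mathcal P$ and some adversary.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
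\item If $K\sigma\sqrt\eps\le\rho_0$, then $\uGap(\hat w)\ge c\,\zeta D\,\omega_{\rho_0}(\sigma\sqrt\eps)$ with probability at least $3/8$.
\item If $K\sigma\sqrt\eps\le\rho_0$ and $\rho\in[\rho_0,2\rho_0]$ is prescribed, then $\Gap_\rho(\hat w)\ge c\,\zeta DK\sigma\sqrt\eps$ with probability at least $3/8$.
\item Let the cost be Euclidean, $k\le d$ an integer, $\tau\le1/16$, and $\sigma^2(k+\log(1/\tau))/N\le\rho_0^2$. Even without corruptions, $\uGap(\hat w)\ge c\,\zeta D\sigma^2(k+\log(1/\tau))/(N\rho_0)$ with probability at least $2\tau$.
\end{enumerate}
For $\ell_r$ costs, the condition $\rho_0\le\sigma/(4K')$ may be replaced by $\rho_0\le\sigma/6$.
\end{theorem}

\begin{proof}
Let $p\le1/2$ and $0<M\le2\rho_0$. Let $u,e$ satisfy $\|u\|=1$, $\|e\|_2\le\sigma\sqrt{p/2}$ and $\|e\|\le\rho_0$, and put $Y=D\|e\|$. Define two distributions $\sP^\pm$ by
\[
(x,y)=\frac{M}{1-p}(u,D)\ \text{ with probability }1-p,\qquad(x,y)=\frac1p(e,\mp Y)\ \text{ with probability }p .
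\]
Since $M\|u\|_2\le\sigma/2$, both satisfy $\E\|x\|_2^2\le\sigma^2$. Their objectives are
\[
F^\pm_\rho(w)=M|u\cdot w-D|+|e\cdot w\pm Y|+\rho\|w\|_* .
\]
A minimizer at $\rho_0$ satisfies $\rho_0\|w\|_*\le F^\pm_{\rho_0}(0)=MD+Y\le3\rho_0D$. Thus $\sP^\pm\in\mathcal P$.

Let $\rho_+,\rho_-\in(0,M]$. Since $\|w\|_*\ge u\cdot w$, every $w$ satisfies
\begin{equation}\label{eq:sum}
F^+_{\rho_+}(w)+F^-_{\rho_-}(w)\ge2M|u\cdot w-D|+2Y+(\rho_++\rho_-)\,u\cdot w\ge2Y+(\rho_++\rho_-)D .
\end{equation}
To bound the optimal values, evaluate at $w=Dv$, where $\|v\|_*=1$ and $(Mu\mp e)\cdot v=\|Mu\mp e\|$. At this point $|u\cdot w-D|=D-Du\cdot v$ and $|e\cdot w\pm Y|=Y\pm De\cdot v$. Hence
\begin{equation}\label{eq:values}
V^\pm(\rho_\pm)\le Y+D\big(\rho_\pm+M-\|Mu\mp e\|\big).
\end{equation}

For (i), take $p=\eps/4$ and $M=2\rho_0$, and let $(Mu,e)$ attain $\omega_M(\sigma\sqrt{p/2})$. The hypothesis ensures $\|e\|\le\rho_0$. Subtracting \eqref{eq:values} from \eqref{eq:sum} gives
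\begin{equation}\label{eq:twopoint}
\uGap^+(w)+\uGap^-(w)\ge D\,\omega_{2\rho_0}(\sigma\sqrt{p/2})\qquad\text{for all }w .
\end{equation}
By Markov's inequality, the rare point occurs at most $\eps N$ times with probability at least $3/4$. In that event the adversary replaces every occurrence by the common point, and the estimator sees the same input under $\sP^+$ and $\sP^-$. For one of the two signs, its output on this input has error at least half the right side of \eqref{eq:twopoint} with probability at least $1/2$. Lemma~\ref{lem:modulus}(iii) completes the proof of (i).

For (ii), take $p=\eps/4$, $M=\rho_\pm=\rho$, a vector $u$ with $\|u\|=1$ and $\|u\|_2=1/K$, and $e=K\sigma\sqrt{p/2}\,u$. Then \eqref{eq:values} gives $V^-(\rho)\le\rho D$, while $V^+(\rho)\le F_\rho^+(0)=\rho D+Y$. By \eqref{eq:sum}, $\Gap^+_\rho(w)+\Gap^-_\rho(w)\ge Y=DK\sigma\sqrt{\eps/8}$. We conclude with the same adversary.

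The upper bound on $\rho_0$ was used in (i) and (ii) only to ensure $M\|u\|_2\le\sigma/2$. For $\ell_r$ norms we have $K\ge1$, and Appendix~\ref{app:modulus} attains the modulus up to a constant with $\|u\|_2\le\sqrt2$. Thus $\rho_0\le\sigma/6$ suffices. Part (iii) is proved in Appendix~\ref{app:lower}.
\end{proof}

Part (i) matches Theorem~\ref{thm:main}(b) whenever $2A\le\rho_0$: take $\rho=3\rho_0/2$. It also matches Theorem~\ref{thm:main}(c) for constant $\theta$. To see this, suppose an algorithm had error smaller than the bound in (i), with $\theta=\tau=1/8$. Running it at a uniformly random $\rho\in[\rho_0,2\rho_0]$ would give an estimator that fails with probability at most $1/4$, contradicting (i). Part (iii) shows that the sample size $(k+\log(1/\tau))/\eps$ is necessary for the Euclidean fast rate.

\subsection{Application to SVMs and Logistic Regression}

In this subsection the cost is Euclidean. For a nonnegative loss we have $\zeta\rho_0D\le V(\rho_0)\le V(\rho)$. Theorem~\ref{thm:main}(c) then gives a relative error bound that does not involve the norm of the solution: for $\rho\notin Z_\theta$,
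\[
F_\rho(\hat w)\le\Big(1+O\Big(\frac{\sigma^2\eps}{\theta\rho_0^2}\Big)\Big)V(\rho)+6\xi .
\]
For the hinge loss $V(\rho)\le F_\rho(0)=1$, so the additive error is $O(\sigma^2\eps/(\theta\rho_0^2))+6\xi$. The norm-free bound for SVMs in~\cite{LDD25} is $O(\eps^{1/4})$. That bound is uniform in the radius, but it requires anti-concentration of the covariates.

For the logistic loss no exceptional set is needed. The covariates may be heavy-tailed and degenerate, and the labels are arbitrary.

\begin{theorem}\label{thm:logistic}
Let $\ell_y(a)=\log(1+e^{-ya})$ with $y\in\{\pm1\}$, let Assumption~\ref{assump:dist} hold, and let $N\ge C(k+\log(1/\tau))/\eps$. For every $\rho>0$, Algorithm~\ref{alg:main} with $W=2/\rho$ satisfies, with probability at least $1-\tau$,
\[
\Gap_\rho(\hat w)\le C(\sigma/\rho)^4\,\eps+6\xi .
\]
\end{theorem}
\begin{proof}
Minimizers exist for all radii $s>0$. Write $t(s)=\|w^*_s\|_2$. Since $F_s(0)=\log2$, we have $t(s)\le1/s$. We first show that $t$ is $32\sigma^2/\rho^4$-Lipschitz on $[\rho/2,\infty)$.

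Suppose $t=t(s)>0$, which forces $s\le\sigma$. Put $u=w_s^*/t$ and $p=1/(1+e^{yw_s^*\cdot x})$. By the second moment bound, $L$ is twice continuously differentiable. The optimality condition at $w^*_s$ is $\E[p\,yx]=su$, and the Hessian of $F_s$ there is
\[
S=\E[p(1-p)xx^\top]+\frac st(I-uu^\top).
\]
Let $v=\alpha u+v_\perp$ with $\alpha\ge0$ and $v_\perp\perp u$. Where $yu\cdot x\ge0$, we have $p\le1/2$ and so $p\le\sqrt{p(1-p)}$. Where $yu\cdot x<0$, we have $p\,yv\cdot x\le|v_\perp\cdot x|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:hessian}
s\alpha=\E[p\,yv\cdot x]\le\sqrt{\E[p(1-p)(v\cdot x)^2]}+\sigma\|v_\perp\|_2\le\sqrt{1+\sigma^2t/s}\;\sqrt{v^\top Sv}.
\end{equation}
Together with $v^\top Sv\ge(s/t)\|v_\perp\|_2^2$, this shows that $S$ is positive definite. A nonzero minimizer is therefore the only minimizer, so minimizers are unique for all $s$. They are locally bounded, and limits of minimizers are minimizers, so $t$ is continuous.

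Where $t(s)>0$, the implicit function theorem gives $t'(s)=-u^\top S^{-1}u$. Take $v=S^{-1}u$ in \eqref{eq:hessian}. Then $\alpha=v^\top Sv=u^\top S^{-1}u$, and hence
\[
|t'(s)|\le\frac{1+\sigma^2t/s}{s^2}\le\frac{2\sigma^2}{s^4}.
\]
Since $t$ is continuous and stays zero once it reaches zero, the Lipschitz bound follows.

Now use Theorem~\ref{thm:main} and its proof with $\rho_0=\rho/2$, so that $D\le2/\rho$. If $\rho>\sigma$, then $w^*_\rho=0$ and part (a) suffices. Assume $\rho\le\sigma$. If $A>\rho/2$, then \eqref{eq:first} suffices, because $2AD\le8A^2/\rho^2$. Otherwise \eqref{eq:second} applies. In that bound $D\bar\omega=O(A^2/\rho^2)$, and Fact~\ref{fact:path}(ii) gives
\[
\Gamma_A(\rho)\le A\big(t(\rho-A)-t(\rho+A)\big)\le64A^2\sigma^2/\rho^4 .
\]
Since $A^2=O(\sigma^2\eps)$, the theorem follows.
\end{proof}

\section{Additional Related Work}

\subsection{Fast Rates from Geometry}
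Sridharan, Shalev-Shwartz and Srebro~\cite{SSS08} proved $1/N$ rates on clean data for generalized linear objectives with a strongly convex penalty, such as a squared norm. Their analysis localizes the empirical process around the minimizer, as ours does. The penalty produced by Wasserstein-1 DRO is not squared, and Theorem~\ref{thm:lower}(ii) shows that the difference matters.

Curvature of a feasible set is known to give fast rates in online learning~\cite{HLGS17,TI24}, and it governs local minimax rates in linear stochastic optimization~\cite{YY26}. Lemma~\ref{lem:direction} is a version of this principle for norm penalties. Quadratic growth under almost every linear perturbation is a known theme in variational analysis~\cite{DIL16}. Theorem~\ref{thm:main}(c) is in that spirit, but it is quantitative and varies only the scalar $\rho$.

\subsection{Structure of Wasserstein DRO}
The equivalence with norm regularization is developed in~\cite{SKM19}. Concavity of the optimal value in the radius is well known; see~\cite{MCW26} for a recent use. Blanchet, Murthy and Zhang~\cite{BMZ22} show that quadratic-type transport costs can make the DRO objective strongly convex for smooth losses. Stefansson, V\"avinggren and Ribeiro~\cite{SVR26} obtain fast in-sample rates for DRO least squares under sparsity and restricted eigenvalue conditions. These works do not consider adversarial contamination. A different model, in which outliers are built into the ambiguity set, is studied in~\cite{NGS23} and compared with the present one in~\cite{LDD25}.

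\section{Conclusion}

For Wasserstein-1 DRO with contaminated data, the rate $\sqrt\eps$ reflects small radii, exceptional radii, or flatness of the dual norm. Once the radius may move slightly, or a small set of radii is excluded, the optimal error is the modulus of smoothness of the transport norm. For the Euclidean cost it is linear in $\eps$. We do not know the optimal dependence on $\sigma/\rho$ in Theorem~\ref{thm:logistic}, or whether a similar characterization holds for Wasserstein-$p$ balls with $p>1$.

\appendix

\section{Proof of Lemma~\ref{lem:modulus}}\label{app:modulus}

\emph{(i)} Scaling and monotonicity in $\delta$ are immediate. For $\|u\|=1$ and $\rho_1\le\rho_2$, the triangle inequality gives $\|\rho_2u\pm e\|-\rho_2\le\|\rho_1u\pm e\|-\rho_1$. This proves monotonicity in $\rho$.

\medskip\noindent\emph{(ii)} The upper bound is the triangle inequality. For the lower bound we use the identity
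\begin{equation}\label{eq:differences}
f(n)+f(-n)-2f(0)=\sum_{|j|<n}(n-|j|)\big(f(j+1)+f(j-1)-2f(j)\big),
\end{equation}
whose weights sum to $n^2$. Choose $e$ with $\|e\|_2=\delta$ and $\|e\|=h:=K\delta$. Since $d\ge2$, there is a line parallel to $e$ that avoids the origin. Rescaling a point of least norm on this line gives $a$ with $\|a\|=\rho\le\|a+\lambda e\|$ for all $\lambda$. Let $f(j)=\|a+je\|$. By (i), each second difference in \eqref{eq:differences} is at most $\omega_\rho(\delta)$. For $n=\lceil2\rho/h\rceil$, the left side is at least $2nh-2\rho\ge nh$. Hence
\[
\omega_\rho(\delta)\ge\frac hn\ge\frac{h^2}{h+2\rho}\ge\frac13\min\{h,h^2/\rho\}.
\]

\medskip\noindent\emph{(iii)} If $K\delta\ge\rho/2$, then (ii) gives $\omega_\rho(\delta)\ge K\delta/6$ and $\omega_\rho(4\delta/3)\le8K\delta/3$. Otherwise, let $\|a\|=\rho$ and $\|e\|_2\le2\delta/3$. Then $\|a\pm e\|\ge2\rho/3$. By (i) and \eqref{eq:differences} with $n=2$,
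\[
\|a+2e\|+\|a-2e\|-2\rho\le4\,\omega_{2\rho/3}(2\delta/3)=\tfrac83\,\omega_\rho(\delta).
\]

\medskip\noindent\emph{(iv)} The values of $K$ are standard. Let $2\le r<\infty$. The inequality
\[
\tfrac12\big(\|a+e\|_r^2+\|a-e\|_r^2\big)\le\|a\|_r^2+(r-1)\|e\|_r^2
\]
from~\cite{BCL94} gives $\omega_\rho(\delta)\le2\sqrt{\rho^2+(r-1)\delta^2}-2\rho\le(r-1)\delta^2/\rho$. With (ii), this proves the upper bound.

For the lower bound, put $s=\delta/(\sqrt2\rho)$, $a=2^{-1/r}\rho\,(1,1,0,\dots,0)$ and $e=2^{-1/r}\rho s\,(1,-1,0,\dots,0)$. Then $\|a\|_r=\rho$, $\|e\|_2\le\delta$ and $\|a\pm e\|_r=\rho g(s)$, where $g(s)^r=\frac12((1+s)^r+|1-s|^r)$. For $s\le1/r$, the inequalities $(1+s)^r\ge1+rs+r(r-1)s^2/2$ and $(1-s)^r\ge1-rs$ give $g(s)^r\ge1+r^2s^2/8$. Hence $g(s)\ge1+rs^2/16$. Since $g$ is convex and $g(0)=1$, it follows that $g(s)\ge1+s/16$ for $s\ge1/r$. For $r=\infty$, the same vectors give $g(s)=1+s$.

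Now let $1\le r\le2$ and $h=K\delta$. Sum the scalar inequality $|\alpha+\beta|^r+|\alpha-\beta|^r\le2(|\alpha|^r+|\beta|^r)$ over the coordinates. By the power mean inequality, $\omega_\rho(\delta)\le2(\rho^r+h^r)^{1/r}-2\rho$. Conversely, take $a=(\rho,0,\dots,0)$ and spread $e$ evenly over the other $d-1$ coordinates, with $\|e\|_2=\delta$. Then $\|e\|_r\ge h/\sqrt2$ and $\|a\pm e\|_r=(\rho^r+\|e\|_r^r)^{1/r}$. It remains to note that $(\rho^r+h^r)^{1/r}-\rho$ lies between $\sqrt2-1$ and $1$ times $\min\{h,h^r/\rho^{r-1}\}$. \qed

\section{Auxiliary Results for Section~\ref{sec:structure}}\label{app:aux}

\subsection{Proof of Fact~\ref{fact:reform}}
The map $x\mapsto\ell_y(w\cdot x)$ is $\|w\|_*$-Lipschitz, so $F_\rho(w)\le L(w)+\rho\|w\|_*$. For the converse, assume $w\ne0$, and choose $u$ with $\|u\|=1$ and $u\cdot w=\|w\|_*$. Fix $\zeta'<1$. By convexity and Assumption~\ref{assump:loss}, there is a sign $\nu$ for which the event $E=\{\lim_{a\to\infty}\ell_y(\nu a)/a\ge\zeta'\}$ has probability $p>0$. On $E$, independently with probability $\lambda$, move $x$ to $x+\nu\rho u/(\lambda p)$. This transport costs $\rho$ and increases the expected loss by
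\[
\E\Big[\mathbf 1_E\,\lambda\Big(\ell_y\big(w\cdot x+\nu\rho\|w\|_*/(\lambda p)\big)-\ell_y(w\cdot x)\Big)\Big].
\]
By bounded convergence, the limit as $\lambda\to0$ is at least $\zeta'\rho\|w\|_*$. Let $\zeta'\to1$. \qed

\subsection{Proof of Fact~\ref{fact:path}}
For $\rho>\rho_0$, we have $F_\rho(w)\ge V(\rho_0)+(\rho-\rho_0)\|w\|_*$, so a minimizer exists. For $s,\rho\ge\rho_0$,
\[
V(s)\le F_s(w_\rho^*)=V(\rho)+(s-\rho)\|w^*_\rho\|_* .
\]
This is the supergradient inequality. Adding it to the same inequality with $s$ and $\rho$ exchanged shows that $\|w^*_\rho\|_*$ is nonincreasing. Thus $V$ has a supergradient in $[0,D]$ at every point, which proves (ii). The bound $F_\rho(w)\ge F_\rho(0)+(\rho-K\sigma)\|w\|_*$ completes (i).

For (iii), let $s=\sup\{\rho\in[\rho_1,\rho_2]:\|w^*_\rho\|_*\ge t\}$. The vectors $w^*_\rho$ are bounded, and each of their limit points as $\rho\to s$ minimizes $F_s$. So $F_s$ has a minimizer of dual norm at least $t$. It also has one of dual norm at most $t$: let $\rho\downarrow s$ if $s<\rho_2$, and take $w^*_{\rho_2}$ otherwise. The segment between these two minimizers contains the required point. \qed

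\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
Let $b=9\sigma^2/\eps$. Apply Fact~\ref{fact:conc} to $g_z(a)=\min\{a^2,b\}$, with $\Lambda=2\sqrt b$ and $s=\sigma\sqrt b$. The deviation bound is at most $\sigma^2$. Hence, with probability at least $1-\pi$,
\begin{equation}\label{eq:truncated}
\sP_N\min\{(v\cdot x)^2,b\}\le2\sigma^2\qquad\text{for all Euclidean unit vectors }v .
\end{equation}
Let $U\succeq0$ have trace $1$ and spectral decomposition $\sum_j\lambda_jv_jv_j^\top$. Let $v=\sum_j\pm\sqrt{\lambda_j}\,v_j$ with independent uniform signs; this is always a unit vector. Fix $x$ with $m:=x^\top Ux>0$, and let $Z=(v\cdot x)^2$. Then $\E_vZ=m$ and $\E_vZ^2\le3m^2$. For every $\lambda\in[0,1]$, we have $\min\{Z,b\}\ge\lambda Z-\lambda^2Z^2/(4b)$. Choosing $\lambda m=\frac23\min\{m,b\}$ gives $\E_v\min\{Z,b\}\ge\frac13\min\{m,b\}$, which also holds when $m=0$. Averaging \eqref{eq:truncated} over $v$ therefore yields
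\[
\sP_N\min\{x^\top Ux,b\}\le6\sigma^2 .
\]
In particular, at most $6\sigma^2N/b\le\eps N$ indices have $x_i^\top Ux_i>b$. Let $q$ be the indicator of the indices that are neither of this kind nor corrupted. Then $q\in\cQ$ and $\operatorname{tr}(U\Sigma(q))\le6\sigma^2$. This holds for every $U$, so the minimax theorem gives
\[
\min_{q\in\cQ}\lambda_{\max}(\Sigma(q))=\max_U\min_{q\in\cQ}\operatorname{tr}(U\Sigma(q))\le6\sigma^2,
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:lower}(iii)}\label{app:lower}

It suffices to prove the bound separately for the terms $\log(1/\tau)$ and $k$. The hypotheses imply $(k+\log(1/\tau))/N\le1/16$.

\medskip\noindent\emph{The confidence term.}
Use the pair $\sP^\pm$ from part (i), now with $p=\log(1/(4\tau))/(2N)$. Then $p\le1/2$ and $\sigma\sqrt{p/2}\le\rho_0$. The rare point is absent from the sample with probability $(1-p)^N\ge e^{-2pN}=4\tau$. By \eqref{eq:twopoint} and Lemma~\ref{lem:modulus}(ii), one of the two distributions forces $\uGap(\hat w)\ge cD\sigma^2p/\rho_0$ with probability at least $2\tau$. Since $\tau\le1/16$, we have $p\ge\log(1/\tau)/(4N)$. This also settles the case $k=1$.

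\medskip\noindent\emph{The dimension term.}
Let $m=k-1\ge1$. Let $e_0,\dots,e_m$ be orthonormal, and write $w_j=w\cdot e_j$. Put $M=2\rho_0$, $p=1/(8N)$ and $\beta=\sigma\sqrt p$. Then $mp\le1/2$ and $\beta\sqrt m\le\rho_0/2$. For $\nu\in\{\pm1\}^m$, let $\sP^\nu$ give mass $1-mp$ to the point $\frac{M}{1-mp}(e_0,D)$, and mass $p$ to each point $\frac\beta p(e_j,\nu_jD)$, $1\le j\le m$. Assumption~\ref{assump:dist} holds, and
\[
F^\nu_\rho(w)=M|w_0-D|+\beta\sum_{j=1}^m|w_j-\nu_jD|+\rho\|w\|_2 .
\]
Comparing with $w=0$ shows that a minimizer at $\rho_0$ satisfies $(\rho_0-\beta\sqrt m)\|w\|_2\le MD$. Hence $\sP^\nu\in\mathcal P$.

For $\rho\ge\rho_0$, let $\lambda(\rho)=\sqrt{\rho^2-m\beta^2}$. This function is concave and at least $\beta$. Evaluating at $w=De_0+\frac{\beta D}{\lambda(\rho)}\sum_j\nu_je_j$ gives
\[
V^\nu(\rho)\le m\beta D+D\lambda(\rho).
\]
Suppose $\nu$ and $\nu'$ differ exactly on $J\subseteq\{1,\dots,m\}$. Let $\rho,\rho'\in[\rho_0,2\rho_0]$ have average $\bar\rho$, and put $\lambda_J=\sqrt{\lambda(\bar\rho)^2+|J|\beta^2}\le\bar\rho\le M$. Cauchy--Schwarz gives $\bar\rho\|w\|_2\ge\lambda_Jw_0+\beta\sum_{j\notin J}\nu_jw_j$, where $j$ ranges over $\{1,\dots,m\}$. Therefore
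\[
\tfrac12\big(F^\nu_\rho(w)+F^{\nu'}_{\rho'}(w)\big)\ge M|w_0-D|+m\beta D-\beta\sum_{j\notin J}\nu_jw_j+\bar\rho\|w\|_2\ge m\beta D+D\lambda_J .
\]
Subtract the optimal values and use the concavity of $\lambda$. For every $w$,
\begin{equation}\label{eq:cube}
\tfrac12\big(\uGap^\nu(w)+\uGap^{\nu'}(w)\big)\ge\frac{D|J|\beta^2}{4\rho_0},
\end{equation}
because $\lambda_J-\lambda(\bar\rho)=|J|\beta^2/(\lambda_J+\lambda(\bar\rho))\ge|J|\beta^2/(4\rho_0)$.

Draw $\nu$ uniformly, and let $J$ be the set of indices $j\ge1$ whose point does not occur in the sample. The expected number of indices that do occur is at most $Nmp=m/8$. So $|J|\ge m/2$ with probability at least $3/4$. Given the sample, $\nu$ is as likely as the vector obtained by flipping its signs on $J$. By \eqref{eq:cube}, with overall probability at least $3/8\ge2\tau$,
\[
\uGap^\nu(\hat w)\ge\frac{Dm\beta^2}{8\rho_0}\ge\frac{D\sigma^2k}{128N\rho_0}.
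\]
The same bound then holds for some fixed $\nu$. \qed

\end{document}
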